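# On Most Powerful Designs for Recursive Least Squares Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial sums of recursive residuals give a sequential lack-of-fit test for a constant regression model. Its power against a drop of the mean depends on the fraction $q$ of observations taken before the drop. Bischoff showed that fractions above $e^{-1}$ are dominated and recommended $q=e^{-1}$. We solve the design problem for the limiting power itself, at every level $\alpha\le0.1$ and for every size of the drop. The power is strictly unimodal in $q$. Its maximizer gives the most powerful of all designs against every nonincreasing local alternative with the same total drop. As the drop varies, the maximizer runs through exactly the interval $(q_\alpha,e^{-1})$, where $q_\alpha$ solves an explicit equation. The admissible fractions form the closure of this interval.

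## 1 Introduction

A producer who suspects that quality deteriorates during a production period $[0,1]$ has to decide when to sample. Suppose that measurements

$$Y_{ni}=\beta+\frac{g(t_{ni})}{\sqrt{n-1}}+\varepsilon_i,\qquad 0\le t_{n1}\le\dots\le t_{nn}\le1, \tag{1}$$

are taken, where $\beta$ is unknown and $\varepsilon_1,\varepsilon_2,\dots$ are iid with mean $0$ and variance $1$. The array $(t_{ni})$ is the design. The null hypothesis is that $g$ is constant. The alternative is that $g$ is nonincreasing with $\delta=g(0)-g(1)>0$.

Tests based on cumulated recursive residuals go back to Brown, Durbin and Evans [7], and Sen [17] proved an invariance principle for them. Their local power was studied by Ploberger and Krämer [14] and Otto and Breitung [13]. For related design problems see Bischoff and Miller [4].

The closest work is Bischoff [2], who compared designs for a jump alternative through the pointwise order of the limiting trends. The limit theorem of [2] has since been generalized by Sakhanenko [16] and Evers [10]. We know of no improvement of its design theorem, which leaves all fractions below $e^{-1}$ uncompared. The optimum always lies among these fractions. Their trends cross, so one has to work with the boundary crossing probability itself.

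In Section 2 we reduce arbitrary designs and monotone alternatives to a one-parameter family. Section 3 contains the main result and the description of the admissible designs. The proofs are in Section 4.

## 2 Recursive Residuals

For the constant model the recursive residuals are

$$e_{ni}=\sqrt{\frac{i-1}{i}}\Big(Y_{ni}-\frac1{i-1}\sum_{j<i}Y_{nj}\Big),\qquad 2\le i\le n.$$

Let $S_n\in C[0,1]$ be the polygon with value $(n-1)^{-1/2}\sum_{i=2}^m e_{ni}$ at $(m-1)/(n-1)$. We write $B$ for Brownian motion, $\xi$ for a standard normal variable, $\Phi$ and $\varphi$ for its distribution function and density, and $\varphi_t$ for the $N(0,t)$ density.

**Theorem 1** (Sen [17]; Rabovski, see [2, Theorem 2a]). *If $g$ is constant, then $S_n$ converges weakly to $B$, whatever the design.*

As in [2], we reject when $\min S_n<-a$, where $a=\Phi^{-1}(1-\alpha/2)$. This test has asymptotic size $\alpha$. Put $h_0=0$ and

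$$h_q(z)=q\ln^+(z/q),\qquad \Pi_\delta(q)=P\Big(\max_{0\le z\le1}\big(B_z+\delta h_q(z)\big)\ge a\Big).$$

Suppose that $g$ is constant apart from one downward jump of size $\delta$. An *asymptotic $q$-design* is a design whose fraction of points before the jump tends to $q$. Its limiting power is $\Pi_\delta(q)$, by [2, Theorem 4].

For a general nonincreasing $g$ and any design, let $\mu_n$ be the probability measure with mass $(g(t_{nj})-g(t_{n,j+1}))/\delta$ at $j/n$ for $1\le j<n$, and the remaining mass at $1$.

**Theorem 2.** *Let $0<\alpha<1$. Along any subsequence on which $\mu_n$ converges weakly to some $\mu$, the power converges, and its limit is at most*

$$1-\exp\int\ln\big(1-\Pi_\delta(q)\big)\,\mu(dq).$$

*Equality holds if $\mu$ is a point mass.*

Placing $[nq]$ points at $0$ and the others at $1$ gives the point mass at $q$ in the limit, for every $g$. So it remains to maximize $\Pi_\delta$.

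## 3 Most Powerful Designs

The result to be improved reads as follows in our notation.

**Theorem 3** (Bischoff [2, Theorem 5]). *If $e^{-1}\le q_1<q_2<1$, then $h_{q_1}\ge h_{q_2}$ and $h_{q_1}\ne h_{q_2}$. Hence $\Pi_\delta(q_1)\ge\Pi_\delta(q_2)$ for all $\delta>0$.*

Let $V=\ln(1+\xi^2/a^2)$. Define $\lambda_a>0$ and $q_\alpha$ by

$$\lambda_a=E(V\mid V<1+\lambda_a),\qquad q_\alpha=e^{-1-\lambda_a}. \tag{2}$$

The solution is unique by Lemma 1 below. For $\alpha=0.1,\ 0.05,\ 0.01$ one finds $q_\alpha\approx0.286,\ 0.302,\ 0.324$, whereas $e^{-1}\approx0.368$.

**Theorem 4.** *Let $0<\alpha\le0.1$.*

*a) For every $\delta>0$ there is a $q^*(\delta)$ such that $\Pi_\delta'>0$ on $(0,q^*(\delta))$ and $\Pi_\delta'<0$ on $(q^*(\delta),1)$.*

*b) The function $q^*$ is continuous, $q^*(0+)=q_\alpha$, and*

$$\max\{q_\alpha,\ e^{-1}-0.7/\delta\}<q^*(\delta)<e^{-1}.$$

*In particular, its range is $(q_\alpha,e^{-1})$.*

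*c) For every nonincreasing $g$ with $g(0)-g(1)=\delta$ and every design, the upper limit of the power is at most $\Pi_\delta(q^*(\delta))$. The power converges to this bound if and only if $\mu_n$ converges weakly to the point mass at $q^*(\delta)$.*

Call $q\in(0,1)$ *admissible* if there is no $q'\ne q$ with $\Pi_\delta(q')\ge\Pi_\delta(q)$ for all $\delta>0$.

**Theorem 5.** *For $0<\alpha\le0.1$ the set of admissible fractions is $[q_\alpha,e^{-1}]$.*

Thus the fraction $e^{-1}$ recommended in [2] is admissible and is the limit of the optimal fractions for large drops, but it is not most powerful for any fixed drop. This last fact holds for every $\alpha\in(0,1)$, see (8). The restriction $\alpha\le0.1$ enters through numerical estimates, and we do not prove unimodality for larger levels.

## 4 Proofs

**Proof of Theorem 2.** A unit drop of the mean after the $j$th observation adds $-j/\sqrt{i(i-1)}$ to $e_{ni}$ for $i>j$. Both $1/\sqrt{i(i-1)}$ and $\ln(i/(i-1))$ lie between $1/i$ and $1/(i-1)$. Summation therefore gives, uniformly on $[0,1]$,

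$$ES_n=-\delta\int h_q\,\mu_n(dq)+O(1/n).$$

The function $(q,z)\mapsto h_q(z)$ is continuous. By Theorem 1 and symmetry, the probability of acceptance tends to $P(\max(B+\delta\int h_q\,d\mu)<a)$. Wiener measure is log-concave [5], so $h\mapsto\ln P(\max(B+h)<a)$ is concave. Jensen's inequality finishes the proof. ∎

**Lemma 1.** *Equation (2) has exactly one positive solution, and it is continuous in $a$. If $a^2\ge2.7$, which holds for $\alpha\le0.1$, then $\lambda_a<0.27$ and $0.4\le a^2\lambda_a\le1$.*

*Proof.* Let $H$ be the distribution function of $V$. Then

$$E(\lambda-V;\,V<1+\lambda)=\int_0^{1+\lambda}H(t)\,dt-H(1+\lambda). \tag{3}$$

For $t\ge1$ and $x=a\sqrt{e^t-1}$ we have $H'(t)=x\varphi(x)/(1-e^{-t})<2x\varphi(x)\le H(t)$. So (3) increases strictly on $[0,\infty)$, from a negative value to $\infty$. This proves the first assertion.

Clearly $\lambda_a\le EV\le a^{-2}$. The function $\ln(1+x/2.7)$ has a negative fourth derivative, so it lies below its cubic Hermite interpolant at the nodes $3\pm\sqrt6$. The law with masses $(3\mp\sqrt6)/6$ at these nodes has the same first three moments as $\xi^2$. This gives $EV\le0.26990$. Finally,

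$$a^2\lambda_a\ge a^2E(V;V<1)\ge E(\xi^2;|\xi|<2)/(e-1)>0.4.\qquad∎$$

### 4.1 The derivative of the power

For $a>0$, $\theta\ge0$ and $0<s<T$ put

$$b(t)=a-\theta\ln^+(t/s),\qquad k(t)=\big(1-\ln(t/s)\big)\mathbf 1_{\{t>s\}}.$$

Let $\tau$ be the first time at which $B$ hits $b$, let $f$ be its density, and let $F_T(b)=P(\tau>T)$. Let $u_T(z,x)$ be the probability that $B<b$ on $[z,T]$, given $B_z=b(z)-x$. Define

$$\psi_T(z)=\lim_{x\downarrow0}u_T(z,x)/x,\qquad \nu_T(z)=f(z)\psi_T(z).$$

We also write $\nu_T$ for the measure on $[0,T]$ with this density.

We recall some standard representations, see [6, 9, 12]. With $\mathcal E_I=\exp(\int_Ib'\,dR-\frac12\int_Ib'^2dt)$, the Cameron–Martin formula gives

$$f(z)=\frac az\varphi_z(a)\,E\mathcal E_{[0,z]},\qquad \psi_T(z)=\sqrt{\frac2{\pi(T-z)}}\;E\mathcal E_{[z,T]}.$$

Here $R$ is a three-dimensional Bessel bridge from $a$ to $0$ on $[0,z]$ and a Brownian meander on $[z,T]$. Moreover,

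$$f(z)=\tfrac12\varphi_z(b(z))\lim_{x\downarrow0}x^{-1}P\big(\tau>z\mid B_z=b(z)-x\big). \tag{4}$$

For $z>s$, integration by parts yields

$$\psi_T(z)=\sqrt{\frac2{\pi(T-z)}}\,e^{-\frac{\theta^2}2(\frac1z-\frac1T)}M(z,T,\theta),\qquad M=E\exp\Big(-\theta\frac{R_T}T-\theta\int_z^T\frac{R_t}{t^2}dt\Big). \tag{5}$$

Rescaling the meander to unit length shows that $M$ is smooth. For $z<s$, with $f_x(t)=(x/t)\varphi_t(x)$, the Markov property gives

$$\psi_T(z)=2\int_0^\infty f_x(s-z)\,u_T(s,x)\,dx. \tag{6}$$

These formulas show that $\nu_T(z)$ is positive and continuous in the parameters. They also give the locally uniform bounds $\psi_T(z)=O((T-z)^{-1/2})$ and $\partial_T\psi_T(z)=O((T-z)^{-3/2})$.

By the decomposition of Brownian motion at its maximum [8] and the Cameron–Martin formula, $\nu_T(z)$ is the joint density at $(z,0)$ of the location and the value of $\max_{[0,T]}(B-b)$. The same holds for any continuous, piecewise smooth boundary with $b(0)>0$.

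Let $b_\eta$ be a family of such boundaries whose pieces and kink depend smoothly on $\eta$. Then

$$\partial_\eta F_T(b_\eta)=\int\partial_\eta b_\eta\,d\nu_T. \tag{7}$$

For smooth boundaries this is the formula of Borovkov and Downes [6] and Liang and Borovkov [12]. To allow for the kink, note that $\max(B-b_\eta)$ is Lipschitz in $\eta$, and its derivative is $-\partial_\eta b_\eta$ evaluated at the a.s. unique maximizer. Apply a smooth test function to the maximum and take expectations. This gives the integrated form of (7) for $b_\eta+c$, for almost all $c$ near $0$. Both sides are continuous in $c$, so (7) follows.

In particular,

$$\Pi_\delta'(q)=\delta\,G(a,\delta q,q,1),\qquad G(a,\theta,s,T)=-\int k\,d\nu_T. \tag{8}$$

If $q\ge e^{-1}$, then $k>0$ on $(q,1)$ and so $\Pi_\delta'(q)<0$.

For $\theta=0$ and $T=1$ the density $\nu_T$ is

$$\nu^0(z)=f_a(z)\sqrt{2/(\pi(1-z))},$$

which is $2\varphi(a)$ times the density of $e^{-V}$. By (3), $G(a,0,s,1)$ has the sign of $e^{-1-\lambda_a}-s$.

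### 4.2 Comparison of boundaries

The next lemma is an application of the usual closure properties of log-concavity and of the likelihood ratio order.

**Lemma 2.** *Let $b,v,\tilde v$ be Lipschitz functions with $b(0)>0$, and let $v,\tilde v$ be nonnegative and nondecreasing.*

*a) For $T\le\infty$ we have $F_T(b+v+\tilde v)F_T(b)\le F_T(b+v)F_T(b+\tilde v)$. Moreover, $F_T(b+v)/F_T(b)$ is nondecreasing in $T<\infty$.*

*b) Suppose that $v$ is constant on $[t_1,\infty)$ and that the first passage densities of $b+v$ and $b$ are positive and continuous there. Then their ratio is nondecreasing on $(t_1,\infty)$.*

*Proof.* By refinement it suffices to treat an equidistant time grid. The distances to the boundary then form a Gaussian random walk $R_j$, started at $0$, whose steps have means $d_j$. We include $b(0)$ in $d_1$. Adding $v$ decreases no $d_j$.

Let $r_j$ be the density on $\mathbb R$ of $R_j$ on the event $\{R_1,\dots,R_{j-1}>0\}$. Let $u_j(x)$ be the probability of staying positive after step $j$, given $R_j=x$. Both functions are log-concave. A shift to the right increases a log-concave density in the likelihood ratio order, and truncation and Gaussian convolution preserve this order. Hence $r_j$ increases in this order with each of $d_1,\dots,d_j$.

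Let $F$ be the probability of staying positive. Then $\partial\ln F/\partial d_{j+1}$ is the mean of the nonincreasing function $u_j'/u_j$ under the density proportional to $r_ju_j\mathbf 1_{(0,\infty)}$. It is therefore nonincreasing in $d_1,\dots,d_j$. Since $\ln F$ is also concave, all its second partial derivatives are nonpositive. This gives the inequality in a). Letting one $d_j$ tend to $\infty$ shortens the horizon and gives the second assertion.

For b), mark the quantities for $b+v$ by a tilde. If $\tilde d_{j+1}=d_{j+1}$, the monotonicity of $\tilde r_j/r_j$ yields

$$\frac{P(\tilde\tau=j)}{P(\tau=j)}\le\frac{\tilde r_j(0)}{r_j(0)}\le\frac{P(\tilde\tau=j+1)}{P(\tau=j+1)}.$$

The resulting inequalities for probabilities of intervals pass to the limit. ∎

We return to the logarithmic boundary and put $\bar\nu_T=\nu_T/F_T(b)$. Lemma 2a has two consequences.

**(M1)** $\bar\nu_T((s,T])$ is nondecreasing in $T$ and in $\theta$. Indeed, by (7) this holds for $\int v\,d\bar\nu_T$ whenever $v\ge0$ is smooth and nondecreasing, and we may let $v\to\mathbf 1_{(s,\infty)}$.

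**(M2)** $\bar\nu_T(z)$ is nonincreasing in $T>z$, and for $z<s$ also in $\theta$. Indeed, taking $v$ constant shows that $u_T(z,x)/\psi_T(z)$ is nondecreasing in $T$ and $\theta$. Now use $F_T(b)=E(u_T(z,b(z)-B_z);\tau>z)$.

From now on $s<e^{-1}$ and $\theta>0$. We write $\nu=\nu_1$, $\bar\nu=\bar\nu_1$ and

$$y=1-z,\qquad \ell=-\ln z,\qquad \lambda=-1-\ln s,\qquad p=\lambda\theta,\qquad b_1=b(1)=a-\theta-p,$$

$$N=\nu((s,1]),\qquad \rho=\nu([0,s])/N,\qquad \langle v\rangle=N^{-1}\int_s^1v\,d\nu.$$

On $(s,1]$ we have $k=\ell-\lambda$, so $G=N(\lambda-\langle\ell\rangle)$ at $T=1$.

Put $\kappa(z)=-\partial_T\ln\psi_T(z)|_{T=1}\ge0$, and define $\gamma$ on $(s,1)$ by

$$2y\kappa=1+\theta^2y+\gamma.$$

We claim that

$$\gamma\ge\frac{4x}{x+\sqrt{x^2+12}}\ge\Big(\frac12+\frac3{2x^2}\Big)^{-1},\qquad x=\theta\sqrt y. \tag{9}$$

Since $b'\le-\theta$ on $[z,1]$, Lemma 2a shows that $\kappa(z)$ is at least its value for a straight boundary of slope $-\theta$. For that boundary $\psi_1(z)=\sqrt{2/(\pi y)}\,e^{-\theta^2y/2}I_1$, where $I_j=\int_0^\infty r^je^{-xr-r^2/2}dr$. Hence $\gamma\ge xJ$ with $J=I_2/I_1$.

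Integration by parts gives $I_3+xI_2=2I_1$. The moments of a log-concave function on $(0,\infty)$, divided by $j!$, form a log-concave sequence [11], so $I_1I_3\le\frac32I_2^2$. Thus $\frac32J^2+xJ\ge2$, which proves (9).

### 4.3 Three identities

The following identities come from Brownian scaling and time inversion. For the use of these symmetries in boundary crossing problems see Alili and Patie [1]. Put

$$w=y+(2y-1)\ell=\sum_{j\ge2}\frac{j+1}{j(j-1)}\,y^j.$$

**Lemma 3.** *At $T=1$,*

$$2f(1)/N=a(1+\rho)+\theta(1+\langle\ell\rangle-\lambda), \tag{10}$$

$$\partial_TG=\lambda b_1f(1)+\int_0^1(\lambda z+k)\,\kappa\,d\nu, \tag{11}$$

$$f(1)=\int_s^1\big((a-p)y+\theta w\big)\kappa\,d\nu+\int_0^s\big(a-(a+\theta+p)z\big)\kappa\,d\nu. \tag{12}$$

*The last integral is nonnegative.*

*Proof.* Differentiating $F_{c^2T}(c\,b(\cdot/c^2))=F_T(b)$ at $c=1$ gives

$$2Tf(T)=\int(b-2zb')\,d\nu_T, \tag{13}$$

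and hence (10).

Next, for bounded $v$ that is smooth near $1$,

$$\partial_T\int v\,d\nu_T\Big|_{T=1}=v(1)b_1f(1)+\int\big(v(1)z-v(z)\big)\kappa\,d\nu. \tag{14}$$

If $v(1)=0$, this follows by dominated convergence from the bounds after (6), since the region $|z-1|\le2|T-1|$ contributes only $O(|T-1|^{3/2})$. For $v(z)=z$, use

$$F_T(b+cz)=E\big(e^{-cB_T-c^2T/2};\tau>T\big). \tag{15}$$

With (7) and optional stopping this gives $\int z\,d\nu_T=-E(B_T;\tau>T)=\int_0^Tbf\,dz$. By linearity (14) holds in general, and $v=-k$ gives (11).

Time inversion turns $b$ into $\hat b(u)=ub(1/u)$, and $F_T(b)=P(B_u<\hat b(u)\text{ for all }u\ge1/T)$. It turns $b_\eta(z)=(1-\eta z)\,b(z/(1-\eta z))$ into $\hat b(u-\eta)$. Conditioning on $B_\eta$ gives

$$F_{T/(1+\eta T)}(b_\eta)=EF_T(b+\sqrt\eta\,\xi z).$$

We differentiate at $\eta=0+$, using (7), (15) and optional stopping:

$$T^2f(T)-\int z(b-zb')\,d\nu_T=\tfrac12E(B_T^2-T;\tau>T)=-\tfrac12\int_0^T(b^2-z)f\,dz.$$

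With $\omega=(1-2z)b-2z(1-z)b'$ and (13), this becomes

$$\int\omega\,d\nu_T=-2T(T-1)f(T)-\int_0^T(b^2-z)f\,dz.$$

At $T=1$ the right side has derivative $-(1+b_1^2)f(1)$. Since $\omega(1)=-b_1$, (14) yields $\int(b_1z+\omega)\kappa\,d\nu=f(1)$. This is (12).

It remains to determine the sign of the last integral. By (4), applied from time $s$ on,

$$-\partial_Tu_T(s,x)|_{T=1}=\varphi_{1-s}(x-\theta-p)\,\chi(x).$$

Here $\chi\ge0$ is nondecreasing, because a bridge that starts lower stays below $b$ with higher probability. Put $\chi=0$ on $(-\infty,0]$. We use (6) together with

$$\int_0^sf_a(z)f_x(s-z)\,dz=f_{a+x}(s),\qquad \int_0^szf_a(z)f_x(s-z)\,dz=\frac{sa}{a+x}f_{a+x}(s).$$

The integral in question then equals

$$\frac{2a}s\int_{\mathbb R}(x-x_0)\,\chi(x)\,\varphi_s(x+a)\,\varphi_{1-s}(x-\theta-p)\,dx,\qquad x_0=s(a+\theta+p)-a.$$

The product of the two normal densities is symmetric about $x_0$, so the integral is nonnegative. ∎

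### 4.4 The main estimate

**Lemma 4.** *Let $T=1$, $a^2\ge2.7$, $\theta>0$, $0<\lambda\le\lambda_a$, $p\le0.6$ and $G\le0$. Then $p<0.6$ and $\lambda<\lambda_a$. If $G=0$, then also $\partial_TG>N/2$.*

*Proof. Step 1: preliminary bounds.* We have $a\ge1.643$ and $s<e^{-1}$. By (M1) and (M2), both $\rho$ and $\bar\nu([0,s])$ are at most their values for $\theta=0$. With $P_a=P(|\xi|>a\sqrt{e-1})$ this gives

$$a\rho\le\frac{aP_a}{1-P_a}\le0.055,\qquad a\bar\nu([0,s])\le\frac{2\varphi(a)\,aP_a}{2\Phi(a)-1}\le0.014.$$

Both middle expressions decrease in $a$, so it suffices to evaluate them at $1.643$. Furthermore,

$$-b_1\le-E(B_1\mid\tau>1)=\int z\,d\bar\nu\le(1+\rho)\bar\nu((s,1]).$$

Therefore

$$a\rho b_1\ge-(1+\rho)\,a\bar\nu([0,s])\ge-0.02. \tag{16}$$

On $(s,1)$ we have $\ell\le1.27$ and $y\le0.72$, and

$$w/y-\ell\ge y/2,\qquad \ell-y\le w/2,\qquad \tfrac43y\ell\le w\le1.44\,\ell. \tag{17}$$

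The first inequality follows from the power series. The second says that $3-\ell-(2\ell+3)e^{-\ell}\ge0$. This function vanishes at $0$, first increases and then decreases, and is positive at $1.27$. The last two follow from $2y\ell=w+\ell-y$.

Put $m=\theta\langle y\rangle$, $W=\theta^2\langle w\rangle$ and $\zeta=1/(2\theta)=\lambda/(2p)$. Lemma 3 and $\gamma\ge0$ give

$$\big\langle(a-p+\theta w/y)(1+\theta^2y)\big\rangle\le a(1+\rho)+\theta(1+\langle\ell\rangle)-p.$$

Subtract $a-p$ and divide by $\theta$. Using (17) and $a-p\ge1.04$, we obtain

$$(1.04+\zeta)\,m+W\le1+0.11\,\zeta. \tag{18}$$

Since $G\le0$, we have $\langle\ell\rangle\ge\lambda$. So $p\le m+\zeta W$ by (17), and

$$(1.04+\zeta)\,p+(1-1.04\,\zeta-\zeta^2)\,W\le1+0.11\,\zeta. \tag{19}$$

*Step 2: $p<0.6$.* Suppose that $p=0.6$, so that $\zeta\le0.225$. As a function of $\ell\in[0,1.27]$, $w$ satisfies $w(0)=w'(0)=0$ and

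$$w''=(3-2\ell)e^{-\ell}\ge\max(0,3-5\ell).$$

Jensen's inequality gives $W\ge\theta^2(\frac32\lambda^2-\frac56\lambda^3)\ge1.275\,p^2=0.459$. The left side of (19) is then at least

$$1.083+0.12\,\zeta-0.459\,\zeta^2>1.05+0.12\,\zeta,$$

a contradiction.

*Step 3: $\lambda<\lambda_a$.* Suppose that $\lambda=\lambda_a$, so that $\int k\,d\nu^0=0$. We show that $\Gamma=\nu/\nu^0$ is strictly increasing on $(s,1)$. Since $k$ changes sign from plus to minus at $es$, this gives the contradiction

$$G=-\int k\,\big(\Gamma-\Gamma(es)\big)\,d\nu^0>0.$$

By (4) and time inversion, $f(z)=z^{-1}\varphi_z(b(z))D(z)$, where

$$D(z)=\lim_{x\downarrow0}\frac{F_\infty(x+c_z)}{2x},\qquad c_z(u)=\hat b(1/z+u)-\hat b(1/z).$$

Together with (5) this gives

$$\Gamma(z)=a^{-1}\exp\Big(\frac{a^2-b(z)^2-\theta^2y}{2z}\Big)\,D(z)\,M(z,1,\theta).$$

We bound the logarithmic derivatives of the three factors.

The exponent has derivative $((a+\theta k)^2-a^2)/(2z^2)\ge a\theta k/z^2$.

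For $D$, note that $\hat b'(u)=a+\theta k(1/u)$. Hence $c_z'\ge A_z:=a+\theta\min(k(z),0)>0$. Let $z<z'$ and $d=\theta\ln(z'/z)$. Since $k(t)+\ln t$ is nondecreasing, $c_z'\le c_{z'}'+d$. Apply Lemma 2a to the straight boundary $x+A_{z'}u$, with $v(u)=d\cdot u$ and $\tilde v(u)=c_{z'}(u)-A_{z'}u$. It gives

$$\frac{F_\infty(x+c_z)}{F_\infty(x+c_{z'})}\le\frac{1-e^{-2(A_{z'}+d)x}}{1-e^{-2A_{z'}x}}\le1+\frac d{A_{z'}}.$$

So the lower right derivative of $\ln D$ is at least $-\theta/(zA_z)$.

Finally, $M(c^2z,c^2T,c\theta)=M(z,T,\theta)$, and $M$ decreases in $\theta$. Hence $z\,\partial_z\ln M\ge-\partial_T\ln M=\gamma/(2y)$ at $T=1$.

Altogether, $z/\theta$ times the lower right derivative of $\ln\Gamma$ is at least

$$Q=\frac{ak}z-\frac1{A_z}+\frac\gamma{2\theta y}.$$

Put $r=\ell/\lambda$. Then $k=\lambda(r-1)$, $y\le0.27r$ and $\theta y\le0.6r$. By (9),

$$\frac\gamma{2\theta y}\ge\frac2{\theta y+\sqrt{\theta^2y^2+12y}}\ge\frac{0.8}{\max(r,\sqrt r)}.$$

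For $r\ge1$, Lemma 1 gives

$$aQ\ge0.4(r-1)-1+1.31/r\ge2\sqrt{0.524}-1.4>0.$$

For $r<1$, Lemma 1 gives $a\lambda\le\sqrt{0.27}<0.52$, and so

$$-ak/z\le0.52(1-r)e^{0.27r}\le0.52(1.08-r).$$

By convexity, $1/A_z\le1/(1.04+0.6r)\le0.962-0.35r$. The inequality of arithmetic and geometric means now gives

$$Q\ge0.8/\sqrt r+0.87r-1.524\ge3(0.16\cdot0.87)^{1/3}-1.524>0.$$

Thus the continuous function $\Gamma$ is strictly increasing.

*Step 4: the derivative in $T$.* Let $G=0$, that is, $\langle\ell\rangle=\lambda$. In (11) we drop the nonnegative integral over $[0,s]$ and insert (10):

$$2\partial_TG/N\ge\lambda b_1(a+\theta+a\rho)+\big\langle(\ell/y-\lambda)(1+\theta^2y+\gamma)\big\rangle.$$

Now use (16), $\ell/y\ge1+\ell/2$ and $\langle y\rangle\le\lambda$. The terms $\pm\lambda\theta^2$ cancel, and

$$2\partial_TG/N-1\ge\lambda\big(a(a-p)-0.52\big)-2p^2+(1-\lambda)\langle\gamma\ell/y\rangle.$$

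By the Cauchy–Schwarz inequality, (9) and (17),

$$p^2=\langle\theta\ell\rangle^2\le\langle\gamma\ell/y\rangle\,\langle\theta^2\ell y/\gamma\rangle\le\langle\gamma\ell/y\rangle\big(\tfrac38W+\tfrac32\lambda\big).$$

It therefore suffices to show that

$$C\lambda+\frac{1-\lambda}{\frac38W+\frac32\lambda}>2,\qquad C=\frac{a(a-p)-0.52}{p^2}. \tag{20}$$

If $p\le0.5$, then $C\ge5.4$. Also $W\le1.04$: for $\theta\ge1.4$ this follows from (18), and for $\theta<1.4$ from $W\le1.44\,\theta^2\lambda$. With these bounds (20) reduces to

$$8.1\lambda^2-1.894\lambda+0.22>0.$$

If $0.5<p\le0.6$, then $C\ge3.3$ and $\zeta\le0.27$. By (19),

$$W\le\frac{0.48-0.39\,\zeta}{1-1.04\,\zeta-\zeta^2}\le0.6.$$

Now (20) reduces to

$$4.95\lambda^2-3.2575\lambda+0.55>0.$$

Both quadratics have negative discriminant. ∎

The a priori bounds in Lemma 4 can be removed by varying the horizon.

**Lemma 5.** *If $a^2\ge2.7$, $\theta>0$ and $G(a,\theta,s,1)=0$, then $0<\lambda<\lambda_a$, $p<0.6$ and $\partial_TG>N/2$.*

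*Proof.* Since $k$ must change sign, $es<1$. For $es<T\le1$ put $\lambda(T)=\ln(T/(es))$. If $T<1$, then (M1) and (M2) give

$$\begin{aligned}0&=\lambda(T)\bar\nu_1((s,1])+\int_s^1\ln(z/T)\,d\bar\nu_1\\&>\lambda(T)\bar\nu_T((s,T])+\int_s^T\ln(z/T)\,d\bar\nu_T=\frac{G(a,\theta,s,T)}{F_T(b)}.\end{aligned}$$

By scaling, $G(a/\sqrt T,\theta/\sqrt T,s/T,1)\le0$ for all $T\in(es,1]$. For these rescaled parameters the strict inequalities

$$\lambda(T)<\lambda_{a/\sqrt T},\qquad \lambda(T)\,\theta/\sqrt T<0.6$$

hold when $T$ is near $es$. At a first $T\le1$ where one of them failed, both would hold weakly, contradicting Lemma 4. So they hold at $T=1$, and Lemma 4 gives the last assertion. ∎

### 4.5 Proofs of the design theorems

**Proof of Theorem 4.** a) The function $\Pi_\delta$ is continuous on $[0,1]$, equals $\alpha$ at both ends and exceeds $\alpha$ in between. So $\Pi_\delta'$ has a zero. Let $q$ be any zero and put $\theta=\delta q$.

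Let $L(a,\theta,s,T)=G/\nu_T((s,T])$. This is the mean of $\ln(z/s)-1$ under $\nu_T$ normalized on $(s,T]$. By (8) and scaling, $\Pi_\delta'(q/c)$ has the sign of

$$L(a,\theta/c,q/c,1)=L(ca,\theta,cq,c^2).$$

Let $c>1$. The boundary with parameters $(ca,\theta,cq)$ exceeds the one with parameters $(a,\theta,q)$ by a nondecreasing function that is constant on $[cq,\infty)$. On that half-line the two boundaries have the same $\psi_T$. By Lemma 2b the ratio of their densities $\nu_T$ is nondecreasing there. Restricting to $z>cq$ and reweighting by a nondecreasing function can only increase the mean of $\ln z$. Hence

$$L(ca,\theta,cq,c^2)\ge L(a,\theta,q,c^2)-\ln c=\big(2\partial_TG/N-1+o(1)\big)\ln c\qquad(c\to1).$$

For $c<1$ the two boundaries exchange roles and the inequality is reversed.

By Lemma 5, $\Pi_\delta'$ is therefore positive immediately to the left of each of its zeros and negative immediately to the right. Being continuous, it has only one zero. This proves a).

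b) Lemma 5 gives $q_\alpha<q^*<e^{-1}$. Since $\lambda<0.27$ and $p=\lambda\delta q^*<0.6$,

$$e^{-1}-q^*=q^*(e^\lambda-1)\le1.15\,q^*\lambda<0.7/\delta.$$

The function $G(a,\delta q,q,1)$ is continuous in $(\delta,q)$ on $[0,\infty)\times[q_\alpha,e^{-1}]$. For each $\delta$ it has exactly one zero, which is $q_\alpha$ when $\delta=0$. By compactness this zero is continuous in $\delta$.

c) Every subsequence of $(\mu_n)$ has a weakly convergent subsequence. By a), the bound in Theorem 2 is at most $\Pi_\delta(q^*)$, with equality only for the point mass at $q^*$. For that measure the bound is attained. ∎

**Proof of Theorem 5.** By Theorem 4, each $q<q_\alpha$ has less power than $q_\alpha$ for every $\delta$, and each $q>e^{-1}$ has less power than $e^{-1}$. Each $q\in(q_\alpha,e^{-1})$ is the unique maximizer for some $\delta$, so it is admissible. The two endpoints remain.

For $q>q_\alpha$, (8) gives

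$$\lim_{\delta\downarrow0}\frac{\Pi_\delta(q)-\Pi_\delta(q_\alpha)}{\delta}=\int_{q_\alpha}^qG(a,0,s,1)\,ds<0.$$

Hence $q_\alpha$ is admissible.

For $q<e^{-1}$ we use the least concave majorant $\tilde h$ of $h_q$, as in the large trend asymptotics of [3]. It equals $z/e$ on $[0,eq]$ and $h_q$ on $[eq,1]$, so

$$\int_0^1\tilde h'^2\,dz=2q/e-q^2<e^{-2}.$$

The Cameron–Martin formula and symmetry give

$$1-\Pi_\delta(q)\ge P(\max|B+\delta\tilde h|<a)\ge P(\max|B|<a)\,e^{-\delta^2(2q/e-q^2)/2}.$$

On the other hand, $1-\Pi_\delta(e^{-1})\le\Phi(a-\delta/e)$. Thus $\Pi_\delta(e^{-1})>\Pi_\delta(q)$ for large $\delta$, and $e^{-1}$ is admissible. ∎

## References

1. Alili, L., Patie, P.: Boundary crossing identities for Brownian motion and some nonlinear ode's. arXiv:1211.2222
2. Bischoff, W.: On designs for recursive least squares residuals to detect alternatives. In: mODa 11 – Advances in Model-Oriented Design and Analysis. Springer (2016). arXiv:1606.08596
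3. Bischoff, W., Hashorva, E., Hüsler, J., Miller, F.: Asymptotics of a boundary crossing probability of a Brownian bridge with general trend. Methodol. Comput. Appl. Probab. 5, 271–287 (2003)
4. Bischoff, W., Miller, F.: Asymptotically optimal tests and optimal designs for testing the mean in regression models with applications to change-point problems. Ann. Inst. Statist. Math. 52, 658–679 (2000)
5. Borell, C.: Convex measures on locally convex spaces. Ark. Mat. 12, 239–252 (1974)
6. Borovkov, K., Downes, A.N.: On boundary crossing probabilities for diffusion processes. Stochastic Process. Appl. 120, 105–129 (2010)
7. Brown, R.L., Durbin, J., Evans, J.M.: Techniques for testing the constancy of regression relationships over time. J. Roy. Statist. Soc. B 37, 149–192 (1975)
8. Denisov, I.V.: A random walk and a Wiener process near a maximum. Theory Probab. Appl. 28, 821–824 (1984)
9. Durbin, J.: The first-passage density of a continuous Gaussian process to a general boundary. J. Appl. Probab. 22, 99–122 (1985)
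10. Evers, K.: A functional central limit theorem for recursive residuals and applications in asymptotic statistics. Dissertation, Katholische Universität Eichstätt-Ingolstadt (2022)
11. Karlin, S., Proschan, F., Barlow, R.E.: Moment inequalities of Pólya frequency functions. Pacific J. Math. 11, 1023–1033 (1961)
12. Liang, V., Borovkov, K.: On time-dependent boundary crossing probabilities of diffusion processes as differentiable functionals of the boundary. arXiv:2401.16787
13. Otto, S., Breitung, J.: Backward CUSUM for testing and monitoring structural change with an application to COVID-19 pandemic data. arXiv:2003.02682
14. Ploberger, W., Krämer, W.: The local power of the CUSUM and CUSUM of squares tests. Econometric Theory 6, 335–347 (1990)
15. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 335–343 (1973)
16. Sakhanenko, A.I.: On detecting alternatives by one-parametric recursive residuals. Sib. Èlektron. Mat. Izv. 19, 292–308 (2022)
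17. Sen, P.K.: Invariance principles for recursive residuals. Ann. Statist. 10, 307–312 (1982)
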